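# ON STEFFENSEN'S METHOD AND THE COMPLEXITY OF UNDERDETERMINED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k\ge2$ equations $F(x)=y$ in $k+d$ unknowns, where $F$ lies in the unit ball of the Hölder class of order $s>1$. A solution is known to exist in the unit cube, but no starting point or rank condition is given. If $d\le2(s-1)$, Steffensen's method, preceded by a simple search, converges with order at least $\min\{s,2\}$ for almost every such $y$. If $d>2(s-1)$, no method converges even linearly, per evaluation, for all $F$ and almost all such $y$. In this case we determine the optimal exponent of $1/\varepsilon$ in the number of evaluations needed to reach residual $\varepsilon$. It is $\alpha=(d+2-2s)/s$ when $F$ is fixed and a null set of right-hand sides is excluded. It is $\alpha(d+1)/(d+2-s)$ when the bound is uniform in $F$ and a set of small fixed measure is excluded.

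**MSC 2010.** 65H10, 65J15, 65Y20, 58C25.

**Key words.** Steffensen's method, semilocal convergence, underdetermined system, Fredholm operator, Sard's theorem, information-based complexity.

## 1. INTRODUCTION

This study deals with the cost of solving

$$F(x)=y,\tag{1}$$

where $F$ acts between Banach spaces $\mathcal X$, $\mathcal Y$, and its derivative is a Fredholm operator of index $d\ge0$. The basic case is a system of $k$ equations in $m=k+d$ unknowns. Such systems arise whenever there are more free parameters than conditions, as in steering a controlled system to a target or finding a feasible point for equality constraints.

We use Steffensen's method (SM) in the form

$$x_{n+1}=x_n+p_n,\qquad A_np_n=y-F(x_n),\qquad A_n=A(x_n)=[x_n,g(x_n);F],\tag{2}$$

where $g$ is an auxiliary map and $[\cdot,\cdot;F]$ is a divided difference of order one.

Argyros and Hilout [1] recommend (SM) for problems in which $F'(x)$ cannot be inverted. Their theorem nevertheless starts from a point where the derivative is invertible and the residual is small. For nonisolated solutions, Newton-type theorems replace invertibility by a rank condition [4], [13], [18], but a good starting point is still assumed. We ask whether such a point exists, and what it costs to solve (1) when it need not.

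If all right-hand sides must be handled, the cost is a power of the inverse accuracy; see [11] for Lipschitz maps. The usual remedy is to exclude a small set of data by Sard's theorem [6], [12]. Say that $F$ has *smoothness* $s>1$ if its derivative of order $q$ is locally Hölder continuous with exponent $s-q$, where $q$ is the integer with $q<s\le q+1$. Sard's theorem holds for $s\ge d+1$ and fails in general below that value [3], [14]. Under the customary assumption of a Lipschitz derivative, which is $s=2$, it covers only $d\le1$.

Below Sard's threshold, the geometry has been studied in detail. Kaufman [8] mapped a cube onto a square with a derivative of rank at most one, and Bates [2] studied such singular maps in Hölder classes. Yomdin [15] and Moreira [9] estimated the size of the critical values of each rank. We know of no earlier determination of the cost of solving (1) for most $y$ in this range.

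We show that, for $k\ge2$, the computational threshold is $s=1+d/2$. At and above it, (SM) with a search for the starting point converges superlinearly for almost every solvable equation, and the same holds in separable Banach spaces. Below it, we find the two optimal exponents of the cost:

$$\alpha=\frac{d+2-2s}{s},\qquad \gamma=\frac{d+1}{s}\cdot\frac{\alpha}{1+\alpha}=\frac{(d+1)(d+2-2s)}{s(d+2-s)}.\tag{3}$$

The first applies to a fixed map, and the second to bounds that are uniform over the class. Neither depends on the number of equations. Theorem 3.5 gives the precise statement.

Section 2 treats the convergence of (SM). Section 3 contains the main theorem and its upper bounds. The examples in Section 4 prove the lower bounds.

## 2. SEMILOCAL CONVERGENCE ANALYSIS OF (SM)

Let $\Omega\subseteq\mathcal X$ be open and convex, and put $r(x)=\|F(x)-y\|$. Write $\overline U(x,t)$ for a closed ball. For a bounded linear operator $A$, let

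$$\sigma(A)=\sup\{t\ge0:\ A\,\overline U(0,1)\supseteq\overline U(0,t)\}.$$

Then $A$ is onto exactly when $\sigma(A)>0$, and $|\sigma(A)-\sigma(B)|\le\|A-B\|$. A point $x$ is *regular* if $F'(x)$ is onto.

In (2) we take any solution with $\|p_n\|\le2r(x_n)/\sigma(A_n)$; for matrices, we take the one of least norm. The iteration stops if $r(x_n)=0$. Our conditions are

$$\|F'(x)-F'(z)\|\le M\|x-z\|^\nu,\qquad\|A(x)-F'(x)\|\le M\,r(x)^\nu\qquad(x,z\in\Omega),\tag{4}$$

with $M>0$ and $0<\nu\le1$. For $\nu=1$ they correspond to (27), (29) and (31) of [1], without the factor $F'(x_0)^{-1}$.

**Definition 2.1.** A point $x_0\in\Omega$ is *admissible* if $r(x_0)=0$, or if $\lambda=\frac14\min\{1,\sigma(A_0)\}$ is positive and $\eta=r(x_0)/\lambda$ satisfies

$$4M\eta^\nu<\lambda,\qquad\overline U(x_0,2\eta)\subset\Omega.\tag{5}$$

*(SM) with search* tests the points of a fixed dense sequence in $\Omega$, and starts (2) at the first admissible one.

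The first lemma is a standard argument of Kantorovich type.

**Lemma 2.2.** *Assume (4). From an admissible point, (SM) converges to a solution $x^\star\in\Omega$. If $r(x_0)>0$, then*

$$r(x_n)\le2^{-((1+\nu)^n-1)/\nu}\,r(x_0),\qquad\|x_n-x^\star\|\le2r(x_n)/\lambda.\tag{6}$$

*All points sufficiently close to a regular solution in $\Omega$ are admissible.*

*Proof.* Put $r_n=r(x_n)$. Suppose that $\|p_i\|\le r_i/\lambda$ and $r_{i+1}\le r_i/2$ for $i<n$. Then $\|x_n-x_0\|\le2\eta(1-2^{-n})$ and $r_n\le r_0\le\eta$. By (4), $\|A_n-A_0\|\le4M\eta^\nu<\lambda$. Hence $\sigma(A_n)\ge3\lambda$, $\|p_n\|\le r_n/\lambda$, and $x_{n+1}\in\overline U(x_0,2\eta)$. The identity

$$F(x_{n+1})-y=\int_0^1\big(F'(x_n+tp_n)-A_n\big)p_n\,dt$$

gives $r_{n+1}\le\theta_nr_n$, where $\theta_n=2Mr_n^\nu/\lambda^{1+\nu}\le\frac12$. This completes the induction. Since $\theta_{n+1}\le\theta_n^{1+\nu}$, we obtain convergence and (6).

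As $x_0$ tends to a regular solution, $r(x_0)$ tends to zero and $A(x_0)$ tends to a surjective operator. This proves the last assertion. $\square$

We need the following form of Sard's theorem.

**Lemma 2.3** ([9]). *Let $F$ have smoothness $s$ on an open subset of $\mathbb R^m$, with values in $\mathbb R^k$, and let $0\le l<k\le m$. The image of the set where $\operatorname{rank}F'\le l$ has zero Hausdorff measure of dimension $l+(m-l)/s$.*

A drop of one in the rank leaves a single scalar equation, and requires no extra smoothness.

**Lemma 2.4.** *Let $F$ be continuously differentiable on an open subset of $\mathbb R^{k+d}$, with values in $\mathbb R^k$. For almost every $y$, each solution of (1) at which $\operatorname{rank}F'\ge k-1$ is a limit of regular solutions.*

*Proof.* Countably many charts cover the set where the rank is at least $k-1$, in each of which, after a permutation of components,

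$$F(u,v)=(u,\phi(u,v)),\qquad u\in U\subseteq\mathbb R^{k-1},\quad v\in V,$$

with $V$ an open ball in $\mathbb R^{d+1}$. In each chart, exclude the following values $y$:

(i) the graphs of the continuous functions $u\mapsto\max_W\phi(u,\cdot)$ and $u\mapsto\min_W\phi(u,\cdot)$, for all closed rational balls $W\subset V$;

(ii) the critical values of $F|_{U\times I}$, for all open segments $I\subset V$ with rational endpoints.

These sets are null; for (ii), this is Sard's theorem in equal dimensions.

Suppose that $y=(u,t)$ is not excluded and $\phi(u,v)=t$. By (i), $v$ is not a local extremum of $\phi(u,\cdot)$. Every ball about $v$ therefore contains rational points where $\phi(u,\cdot)-t$ has opposite signs. The segment joining them contains a solution, which is regular by (ii). $\square$

In the next theorem, "almost every" refers to any nondegenerate Gaussian measure on $\mathcal Y$.

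**Theorem 2.5.** *Let $\mathcal X$, $\mathcal Y$ be separable. Let $F$ have smoothness $s>1$ on $\Omega$, and let $F'(x)$ be Fredholm of index $d$ for all $x\in\Omega$, where $0\le d\le2(s-1)$. Then, for almost every $y$, the regular solutions are dense among the solutions of (1) in $\Omega$.*

*If (4) also holds, then, for almost every $y\in F(\Omega)$, (SM) with search converges to a solution with R-order at least $1+\nu$.*

*Proof.* Suppose first that $\mathcal Y=\mathbb R^k$. For $k=1$, apply Lemma 2.4. For $k\ge2$, we have $k-2+(d+2)/s\le k$. By Lemma 2.3, almost no $y$ has a solution of rank at most $k-2$, and Lemma 2.4 again gives the density.

In general, fix $x_0\in\Omega$. If $x_0$ is regular, so are all nearby points. Otherwise, the range $\mathcal Y_1$ of $F'(x_0)$ has a complement $\mathcal Y_0$ of finite dimension $l\ge1$. We choose it inside the Cameron–Martin space, which is dense. The inverse function theorem gives local coordinates of smoothness $s$ in which

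$$F(u,v)=u+\phi(u,v),\qquad(u,v)\in U\times V\subset\mathcal Y_1\times\mathbb R^{l+d},\quad\phi(u,v)\in\mathcal Y_0.$$

The point $(u,v)$ is regular for $F$ exactly when $v$ is regular for $\phi(u,\cdot)$.

Take rational balls $W\subset W'\subset V$, with $W$ closed and $W'$ open. Remove from the Borel set $F(U\times W)$ the open set of values taken at regular points of $U\times W'$. By the finite-dimensional case, the remainder meets each translate of $\mathcal Y_0$ in a Lebesgue null set. By the theorems of Fubini and Cameron–Martin, it has Gaussian measure zero. A countable union over balls and charts proves the density.

The last assertion follows from Lemma 2.2. $\square$

## 3. COMPLEXITY ANALYSIS

From now on $\mathcal X=\mathbb R^m$ and $\mathcal Y=\mathbb R^k$ are Euclidean, $m=k+d$, and $\mathcal D=[0,1]^m$. The parameters $k,d,s$ are fixed. Singular values are denoted by $\sigma_1\ge\dots\ge\sigma_k$.

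**Definition 3.1.** Let $\|G\|_s$ be the largest of the supremum norms of the partial derivatives of orders $0,\dots,q$ of the components of $G$, and of the $(s-q)$-Hölder constants of those of order $q$. Let $\mathcal F$ consist of the maps $F:\mathbb R^m\to\mathbb R^k$ with $\|F\|_s\le1$.

A *method* evaluates $F$ at successive points of $\mathbb R^m$, each a Borel function of $y$ and the earlier values. Let $N(F,y,\varepsilon)\le\infty$ be the number of evaluations up to the first point with $r(x)\le\varepsilon$. Let $\operatorname{comp}(\varepsilon,\delta)$ be the least $n$ for which some method satisfies

$$\operatorname{meas}\{y\in F(\mathcal D):\ N(F,y,\varepsilon)>n\}\le\delta\qquad\text{for all }F\in\mathcal F.\tag{7}$$

For (SM) we take $\Omega=(-1,2)^m$ and $g(x)=x+r(x)(1,\dots,1)$. The $i$th column of $A(x)$ is $(F(x^i)-F(x^{i-1}))/r(x)$, where $x^i$ is obtained by adding $r(x)$ to the first $i$ coordinates of $x$. A test or a step costs $m+1$ evaluations. Condition (4) holds with $\nu=\min\{1,s-1\}$ and one constant $M$ for all $F\in\mathcal F$.

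We use two results on polynomial maps.

**Lemma 3.2.** *There is $C=C(m,k,q)$ such that the following hold for every polynomial map $P:\mathbb R^m\to\mathbb R^k$ of degree at most $q$.*

(a) ([15], [17]) *If $L_1\ge\dots\ge L_k\ge1$, the image under $P$ of $\{\xi\in\mathcal D:\sigma_i(P'(\xi))\le L_i\text{ for all }i\}$ is covered by at most $CL_1\cdots L_k$ translates of $[0,1]^k$.*

(b) ([16], [7], [5]) *The set $\mathcal D\cap P^{-1}([0,1]^k)$ is the union of the images of at most $C$ maps $\varphi:\mathcal D\to\mathcal D$ of class $C^{q+1}$, such that all partial derivatives of $\varphi$ and $P\circ\varphi$ of order at most $q+1$ are bounded by $1$.*

Part (b) is the Yomdin–Gromov algebraic lemma for the graph of $P$. One applies it with one extra derivative in order to pass to closed cubes, and adds dummy variables to charts of lower dimension.

In the next two lemmas, $k\ge2$ and $d>2(s-1)$. Put

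$$\kappa=\frac{d+1}{s}-1,\qquad\text{so that}\qquad0<\alpha<\kappa.$$

Let $\mathcal F_\mu$ be the unit ball of $\|\cdot\|_s$ on $\mathcal D_\mu=[-\mu,1+\mu]^m$.

The first lemma replaces the region where two singular values are small by rescaled problems of the original kind. Iterating a reparametrization at one small scale, so that constants cost only a small power, is Yomdin's idea [16].

**Lemma 3.3.** *For every $\beta>\alpha$ there are $a\in(0,\frac12)$ and $\mu,\tau\in(0,1]$ with the following property. From a bounded number of values of $G\in\mathcal F_\mu$, one can determine at most $a^{-k-\beta}$ pairs $(\psi,w)$, with $\psi:\mathcal D_\mu\to\mathcal D_\mu$ and $w\in\mathbb R^k$, such that*

$$a^{-1}(G\circ\psi-w)\in\mathcal F_\mu,$$

*and the sets $\psi(\mathcal D)$ cover $\{x\in\mathcal D:\sigma_{k-1}(G'(x))\le\tau\}$.*

*Proof.* Let $1/\rho$ be a large integer and put $\tau=\rho^{s-1}$. The constants $C$, $C_1$ in this proof are independent of $\rho$ and of $\mu\le1$. Divide $\mathcal D$ into $\rho^{-m}$ cubes $Q=x_Q+\rho\mathcal D$, and put

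$$G_Q(\xi)=\rho^{-s}G(x_Q+\rho\xi)\qquad(\xi\in\mathcal D_\mu).$$

The derivatives of order $q$ of $G_Q$ have Hölder constants at most $1$. Thus $G_Q$ differs from its Taylor polynomial by a map of norm at most $C$. Interpolate $G_Q$ on a fixed unisolvent subset of $\mathcal D$, and round the coefficients to integers. This gives a polynomial $P$ of degree at most $q$ with

$$\|G_Q-P\|_s\le C\quad\text{on }\mathcal D_\mu.\tag{8}$$

Its coefficients are bounded by $C\rho^{-s}$, so $P$ belongs to a finite set independent of $G$ and $\mu$.

If $\xi\in\mathcal D$ and $\sigma_{k-1}(G'(x_Q+\rho\xi))\le\tau$, then

$$\sigma_1(P'(\xi))\le C\rho^{1-s},\qquad\sigma_{k-1}(P'(\xi))\le C.$$

By Lemma 3.2(a), the values of $P$ at the points of $\mathcal D$ satisfying these two inequalities lie in at most $C\rho^{(1-s)(k-2)}$ cubes $z+[0,1]^k$. Apply Lemma 3.2(b) to each $P-z$. After subdividing the domain of each chart into $(2m)^m$ cubes, we may assume that the first partial derivatives of $\varphi$ are bounded by $1/(2m)$.

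Make these choices once for every possible $P$, and extend each $\varphi$ to a $C^{q+1}$ map on $\mathbb R^m$. There are finitely many charts. Hence, for some $\mu>0$, all the bounds on $\varphi$ and $P\circ\varphi-z$ hold on $\mathcal D_\mu$ with an extra factor $2$. In particular, $\varphi$ is nonexpansive there in the maximum norm, and so $\varphi(\mathcal D_\mu)\subseteq\mathcal D_\mu$. By (8) and the chain rule,

$$\|G_Q\circ\varphi-z\|_s\le\|P\circ\varphi-z\|_s+\|(G_Q-P)\circ\varphi\|_s\le C_1.$$

Take $\psi=x_Q+\rho\varphi$, $w=\rho^sz$ and $a=C_1\rho^s$. The number of pairs is at most

$$C\rho^{-m+(1-s)(k-2)}=C\rho^{-s(k+\alpha)}.$$

For small $\rho$, this is at most $a^{-k-\beta}$, and $a<\frac12$. $\square$

The second lemma treats the remaining region.

**Lemma 3.4.** *Fix $\mu,\tau\in(0,1]$, and let $0<e\le t\le1$. There is a method which, for $G\in\mathcal F_\mu$ and $z\in[-1,1]^k$, stops after $n(z)$ evaluations, where*

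$$\int_{[-1,1]^k}n(z)\,dz\le Ct^{-\kappa}\log^2(2/e).\tag{9}$$

*Suppose that $G(x)=z$ for some $x\in\mathcal D$ with $\sigma_{k-1}(G'(x))>\tau$. Then the method reaches residual at most $Ct$. It reaches residual at most $Ce$ unless $z$ lies in an exceptional set of measure at most $Ct$. The constant $C$ is independent of $G$, $e$ and $t$.*

*Proof.* We first reduce the problem to scalar equations. Choose $h\le\mu/2$ so that $G'$ varies by at most $\tau/8$ over distances up to $2h$. Choose $h'$ much smaller than $h$, and a finite $h'$-dense subset of $\mathcal D$. These choices are uniform in $G$.

At each point $x_0$ of this subset, compute a difference matrix $A$ with $\|A-G'(x_0)\|\le\tau/8$. Retain $x_0$ if $\sigma_{k-1}(A)\ge\tau/2$. Every point $x$ as in the statement is within $h'$ of a retained point.

For each retained point, use the singular vectors of $A$ as axes, with origins at $x_0$ and $G(x_0)$. Write

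$$x=(u,v)\in\mathbb R^{k-1}\times\mathbb R^{d+1},\qquad G=(G_1,G_2),\qquad z=(z_1,z_2)\in\mathbb R^{k-1}\times\mathbb R.$$

Let $S$ be the leading block of $A$ of order $k-1$. For $\|u\|,\|v\|\le h$, the map

$$u\mapsto u-S^{-1}(G_1(u,v)-z_1)\tag{10}$$

has Lipschitz constant at most $\frac12$.

Let $L$ be a common Lipschitz constant for $\mathcal F_\mu$, and put $V=[-h',h']^{d+1}$. Skip $x_0$ if $\|z_1\|>Lh'$. Otherwise, if $h'$ is small enough, (10) maps $\overline U(0,h)$ into its interior for all $v\in V$. Call its fixed point $u(v)$, and put $\phi(v)=G_2(u(v),v)$. Implicit differentiation gives $\|\phi\|_s\le C$. Every solution within $h'$ of $x_0$ satisfies $\|z_1\|\le Lh'$, $v\in V$ and $\phi(v)=z_2$. For any fixed $c>0$, iteration of (10) computes $u(v)$ and $\phi(v)$ to accuracy $ce$ with $C\log(2/e)$ evaluations.

Now let $\theta$ run through $1,\frac12,\frac14,\dots$, ending in $(t/2,t]$. Piecewise polynomial interpolation of $C\theta^{-(d+1)/s}$ computed values approximates $\phi$ within $\theta$. Its extreme values $\phi_\pm$, attained at points $v_\pm$, satisfy

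$$|\phi_\pm-\phi(v_\pm)|\le\theta,\qquad\phi(V)\subseteq[\phi_--\theta,\ \phi_++\theta].$$

They depend on $z_1$ but not on $z_2$. There are three cases.

(i) If $z_2$ is within $\theta$ of $\phi_-$ or $\phi_+$, pass to the next $\theta$. If this was the last one, compute $\phi(v_\pm)$. One of the resulting points has residual at most $Ct$.

(ii) Otherwise, if $\phi_-<z_2<\phi_+$, then $\phi(v_-)<z_2<\phi(v_+)$. Bisect the segment $[v_-,v_+]$ until a computed value is within $e$ of $z_2$. Until then, all computed signs are correct. This reaches residual $Ce$ with $C\log^2(2/e)$ evaluations.

(iii) In the remaining case $z_2\notin\phi(V)$, and we leave $x_0$.

At stage $\theta$, case (i) occurs for a set of $z$ of measure at most $C\theta$. At the last stage, this gives the exceptional set. It also gives (9), because

$$\sum_\theta\theta\cdot\theta^{-(d+1)/s}\le Ct^{-\kappa}$$

and the number of retained points is bounded. $\square$

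We can now state the main result.

**Theorem 3.5.** *Let $k\ge1$, $d\ge0$ and $s>1$. There is $\delta_0=\delta_0(k,d,s)>0$ such that the following hold, for every fixed $\delta\in(0,\delta_0)$, as $\varepsilon\to0$.*

(a) *If $k=1$ or $d\le2(s-1)$, then $\operatorname{comp}(\varepsilon,\delta)$ is of exact order $\log\log(1/\varepsilon)$. This order is attained by (SM) with search.*

(b) *If $k\ge2$ and $d>2(s-1)$, then*

$$\operatorname{comp}(\varepsilon,\delta)=\varepsilon^{-\gamma+o(1)}.$$

(c) *If $k\ge2$ and $d>2(s-1)$, there is a single method for which*

$$\limsup_{\varepsilon\to0}\frac{\log N(F,y,\varepsilon)}{\log(1/\varepsilon)}\le\alpha\tag{11}$$

*for every $F\in\mathcal F$ and almost every $y\in F(\mathcal D)$. For every method there is $F\in\mathcal F$ such that this upper limit is at least $\alpha$ for almost every $y$ in a cube contained in $F(\mathcal D)$.*

*The lower bounds remain true if each evaluation also returns all existing derivatives. They also hold for randomized methods, with the expected measure in (7), and with probability one in (c).*

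*Proof.* The lower bounds are proved in Section 4. We prove the upper bounds here.

*Part (a).* Let $E_n(F)$ be the set of $y\in F(\mathcal D)$ for which none of the first $n$ test points is admissible. By (6), it suffices to show that $\sup_F\operatorname{meas}E_n(F)\to0$.

Otherwise there are $F_n\in\mathcal F$ with $\operatorname{meas}E_n(F_n)$ bounded away from zero. Along a subsequence, $F_n$ converges locally uniformly to some $F\in\mathcal F$. If $y\notin F(\mathcal D)$, then $y\notin F_n(\mathcal D)$ for large $n$.

Almost every $y\in F(\mathcal D)$ has a regular solution in $\Omega$, by Theorem 2.5, or by Lemma 2.4 when $k=1$. Some test point near that solution has positive residual and satisfies (5). These conditions are open, so the same point is admissible for $F_n$ when $n$ is large.

Thus the indicators of $E_n(F_n)\subseteq[-1,1]^k$ tend to zero almost everywhere along the subsequence. This contradicts the dominated convergence theorem.

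*A tree of subproblems.* For (b) and (c), fix $\beta\in(\alpha,\kappa)$. Starting from $F|_{\mathcal D_\mu}$, apply Lemma 3.3 repeatedly. This defines a tree that depends on $F$ but not on $y$. At depth $j$ it has at most $a^{-j(k+\beta)}$ nodes. Each carries an equation $G(\xi)=z$, where

$$G=a^{-j}(F\circ\Psi-w)\in\mathcal F_\mu,\qquad z=a^{-j}(y-w),\tag{12}$$

and $\Psi$ is a composition of charts. A value of $G$ costs one value of $F$.

Call a node *live* if $z\in[-1,1]^k$. We visit, in order of depth, the live nodes all of whose ancestors are live. Finding the children of a node takes a bounded number of evaluations. Since $dy=a^{jk}dz$, the number $V_j(y)$ of visited nodes at depth $j$ satisfies

$$\int V_j(y)\,dy\le2^ka^{-j\beta}.\tag{13}$$

Any evaluation at a live node of depth $j$ gives residual at most $2\sqrt k\,a^j$ in (1).

*Part (b).* Let $J$ be the largest integer with $a^J\ge\varepsilon$, and put

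$$e_j=\varepsilon a^{-j},\qquad t=c\,\varepsilon^{\beta/(1+\beta)},\qquad t_j=\max\{t,e_j\},$$

where $c>0$ is small. Visit the depths $j\le J$, and apply Lemma 3.4 with parameters $e_j$, $t_j$ at each visited node.

Let $y\in F(\mathcal D)$. If a visited node has $z\in G(\mathcal D)$, then either it has a solution in $\mathcal D$ with $\sigma_{k-1}>\tau$, or one of its children again has $z\in G(\mathcal D)$ and is therefore live. Following such children, we reach either depth $J$ or a node to which the conclusion of Lemma 3.4 applies.

We therefore obtain residual $C\varepsilon$ in (1), unless $z$ is exceptional at a node with $e_j<t$. The set of these $y$ has measure at most

$$C\sum_{e_j<t}a^{-j\beta}\,t\le Ct\,(t/\varepsilon)^\beta=Cc^{1+\beta}.$$

Choose $c$ so that this is at most $\delta/2$.

By (9) and (13), the integral of the total cost over $y$ is at most

$$C\log^2(2/\varepsilon)\sum_{j\le J}(e_j/\varepsilon)^\beta\,t_j^{-\kappa}.$$

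The terms increase geometrically while $e_j<t$. After that they decrease geometrically, because $\beta<\kappa$. The sum is therefore at most

$$C(t/\varepsilon)^\beta t^{-\kappa}\le Ct^{-1-\kappa}=Ct^{-(d+1)/s}.$$

Markov's inequality bounds the cost outside another set of measure $\delta/2$. After rescaling $\varepsilon$ by a constant, we get

$$\operatorname{comp}(\varepsilon,\delta)\le C_{\beta,\delta}\ \varepsilon^{-\frac{d+1}{s}\cdot\frac{\beta}{1+\beta}}\log^2(2/\varepsilon).$$

Let $\beta$ decrease to $\alpha$.

*Part (c).* Suppose that $y$ has a solution in $\mathcal D$ of rank at most $k-2$. Composition with a chart cannot increase the rank, so there are visited nodes at every depth. By (13) and the Borel–Cantelli lemma, for almost every $y$ we have $V_j(y)\le j^2a^{-j\beta}$ for all large $j$. The tree search alone then has upper limit at most $\beta$ in (11).

Almost every other $y\in F(\mathcal D)$ has a regular solution in $\Omega$, by Lemma 2.4. For these $y$, (SM) with search has upper limit zero.

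Interleave (SM) with search and the tree searches for a sequence $\beta_i\downarrow\alpha$, giving the $i$th process a fraction $2^{-i}$ of the evaluations. The resulting method satisfies (11). $\square$

## 4. EXAMPLES

Each example is a random map $f$ with $\|f\|_s\le C$. Either $f:\mathbb R^{d+2}\to\mathbb R^2$ and the image of the unit cube contains the unit square, or $f:\mathbb R\to\mathbb R$ and $f([0,1])=[0,1]$.

This suffices for all $k$. Let $\zeta$ be smooth and nondecreasing, with $\zeta(t)=t$ on $[0,1]$ and $\zeta'=0$ outside $[-1,2]$. Append components $\zeta(x_i)$ in new variables, ignore any remaining variables, and multiply by a small constant $c_0$. The result is a map $F\in\mathcal F$ with $F(\mathcal D)\supseteq[0,c_0]^k$.

Once the appended coordinates of $y$ and the random choices of the method are fixed, a method for $F$ becomes a deterministic method for $f$. We estimate such methods on average over $f$. Fubini's theorem then supplies a single map, and we may take $\delta_0=c_0^k/4$.

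We use the following observation twice.

**(H)** Suppose that $f$ agrees with a fixed map outside a closed subset of one of $T$ disjoint open sets, chosen uniformly at random. Then the first $n$ evaluation points meet the chosen set with probability at most $n/T$.

Indeed, until it enters that set, the method follows its run on the fixed map. The first $n$ points of that run meet at most $n$ of the sets. This remains true when derivatives are supplied.

**A family of singular maps.** We use a version of Kaufman's construction [8] in which many cubes are sent to each square. Assume that $d+2>2s$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to $1$ on $[\frac13,\frac23]$. For a cube $Q$ of side $h\le1$, let $\chi_Q$ be the product of the copies of $\chi$ adapted to its edges. Then $\|\chi_Q\|_s\le Ch^{-s}$. Note also that the norm of a sum of maps with disjoint supports is at most twice the largest of their norms.

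Put

$$b_j=b_0+j,\qquad B_j=\lceil2(3b_j)^s\rceil,\qquad R_j=\lfloor b_j^{d+2}/B_j^2\rfloor,$$

with the integer $b_0$ so large that all $R_j\ge2$. Define

$$h_j=\prod_{i<j}(3b_i)^{-1},\qquad w_j=\prod_{i<j}B_i^{-1},\qquad K_j=\prod_{i<j}R_i.$$

Since $\log R_j/\log B_j\to\alpha$, we have

$$w_j\le2^{-j}h_j^s,\qquad K_j=w_j^{-\alpha+o(1)},\qquad jB_jR_j=w_j^{-o(1)}.\tag{14}$$

At level $0$, assign the cube $[0,1]^{d+2}$ to the square $S_0=[0,1]^2$. Suppose that a cube of level $j$ is assigned to a square $S$. Divide $S$ into $B_j^2$ equal squares and the cube into $b_j^{d+2}$ equal cells. Allot $R_j$ cells to each small square $S'$, using no cell twice. The middle third $Q$ of an allotted cell $3Q$ is a cube of level $j+1$, assigned to $S'$. Put

$$\Phi_Q=(c_{S'}-c_S)\,\chi_{3Q},$$

where $c_S$ denotes the center of $S$. At level $j$, cubes have side $h_j$, squares have side $w_j$, and each square has $K_j$ cubes.

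For a family $\mathcal T$ of cubes that is closed under taking parents, let $f_{\mathcal T}$ be $c_{S_0}$ plus the sum of $\Phi_Q$ over the cubes of $\mathcal T$ of positive level. The terms of level $j+1$ have disjoint supports and norms at most $C2^{-j}b_j^s$. Hence $\|f_{\mathcal T}\|_s\le C$, independently of $\mathcal T$.

Let $\Gamma_j$ consist of the sides of the squares of level $j$, together with the segments joining the center of each square of level $1,\dots,j$ to the center of its parent. For $j\ge1$, telescoping gives two facts.

* If $x$ lies in a cube of $\mathcal T$ of level $j$, assigned to $S$, then $f_{\mathcal T}(x)\in S$. Moreover, $f_{\mathcal T}(x)=c_S$ if $x$ is on the boundary of that cube, or if the cube has no children in $\mathcal T$.
* If $x$ lies in no cube of $\mathcal T$ of level $j$, then $f_{\mathcal T}(x)\in\Gamma_j$.

The set $\Gamma_j$ has at most $Cw_j^{-2}$ segments, of total length at most $4/w_j+\sum_{i<j}w_i/w_{i+1}^2\le CB_j/w_j$. Consequently,

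$$\operatorname{meas}\{y:\operatorname{dist}(y,\Gamma_j)\le\varepsilon\}\le C\varepsilon B_j/w_j\qquad(\varepsilon\le w_j).\tag{15}$$

**Example 4.1** (lower bound in Theorem 3.5(c)). Choose $0=j_0<j_1<\cdots$ growing so fast that

$$T_i:=K_{j_i}/K_{j_{i-1}}=w_{j_i}^{-\alpha+o(1)}.$$

Start by selecting the cube of level $0$. Having selected one cube for each square of level $j_{i-1}$, include in $\mathcal T$ all their descendants down to level $j_i$. Each square of level $j_i$ now has $T_i$ cubes in $\mathcal T$. Select one of them uniformly, independently for different squares. The others receive no children.

Let $f=f_{\mathcal T}$. Nested squares have nested selected cubes, so $f$ maps the unit cube onto $S_0$.

Put $\varepsilon_i=w_{j_i}/(i^2B_{j_i})$. By (15) and the Borel–Cantelli lemma, almost every $y\in S_0$ satisfies $\operatorname{dist}(y,\Gamma_{j_i})>\varepsilon_i$ for all large $i$. Fix such $y$ and $i$, and let $S$ be the square of level $j_i$ containing $y$. By the two facts above, a point of residual at most $\varepsilon_i$ lies in the interior of the selected cube of $S$.

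Condition on all selections except those for $S$ and its subsquares. Then (H) gives

$$\mathbb P\{N(f,y,\varepsilon_i)\le T_i/i^2\}\le i^{-2}.$$

Almost surely, for all large $i$,

$$N(f,y,\varepsilon_i)>T_i/i^2=\varepsilon_i^{-\alpha+o(1)}.$$

This proves the required bound.

**Example 4.2** (lower bound in Theorem 3.5(b)). Let $\mathcal T$ consist of all cubes of level at most $j$, and put $K=K_j$. Cut each square $S$ of level $j$ into $K$ equal horizontal strips, and match them with the $K$ cubes of $S$.

Identify one such cube with $[0,1]\times[0,1]^{d+1}$, and $S$ with $[-\frac12,\frac12]^2$. The matching strip is $[-\frac12,\frac12]\times[l,l+1/K]$ for some $l$. In these coordinates, $f_{\mathcal T}=0$ on the cube. Replace it there by

$$\Theta(u,v)=\Big(\vartheta(u)\chi_{W_1}(v),\ \ \chi(u)\big(l\,\chi_{W_0}(v)+K^{-1}\chi_W(v)\big)\Big).\tag{16}$$

Here $\vartheta$ is a fixed smooth function supported in $[\frac13,\frac23]$ with range $[-\frac12,\frac12]$, and

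$$W_0=[0,1]^{d+1},\qquad W_1=[\tfrac13,\tfrac23]^{d+1}.$$

The cube $W$ is chosen uniformly from a division of $[\frac49,\frac59]^{d+1}$ into

$$T=\lfloor K^{1/s}\rfloor^{d+1}$$

equal cubes. Do this independently in all cubes of level $j$, and call the resulting map $f$. Since $\|\Theta\|_s\le C$ and $w_j\le h_j^s$, we have $\|f\|_s\le C$, independently of $j$.

On $[\frac13,\frac23]\times W$ we have $\Theta=(\vartheta(u),\,l+\chi_W(v)/K)$, which covers the strip. Thus the image of the unit cube contains $S_0$. Conversely, whenever the first component of $\Theta$ is nonzero, the second equals $l+\chi_W(v)/K$. The value then lies in the strip, and it lies on the lower edge unless $v$ is interior to $W$.

Enlarge $\Gamma_j$ by the horizontal lines bounding the strips and the vertical lines through the centers of the squares of level $j$. For large $j$ we have $B_j\le K_j$. By (15), there is therefore a constant $c>0$ such that, if

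$$\varepsilon\le c\,w_j/K_j,\tag{17}$$

at least half of $S_0$ is farther than $\varepsilon$ from the enlarged set.

For each such $y$, a point of residual at most $\varepsilon$ must lie in the box $(0,1)\times\operatorname{int}W$ of the cube matched with the strip of $y$. Condition on the choices in all other cubes. By (H), a method with at most $T/2$ evaluations fails with probability at least $\frac12$. Its expected set of failures thus has measure at least $\frac14$.

Given $\varepsilon$, take the largest $j$ satisfying (17). By (14), $\varepsilon=w_j^{1+\alpha+o(1)}$. Hence

$$K_j=\varepsilon^{-\alpha/(1+\alpha)+o(1)},\qquad T=\varepsilon^{-\gamma+o(1)},$$

which is the required bound.

**Example 4.3** (lower bound in Theorem 3.5(a)). A bound of this order is known for scalar equations under Wiener-type measures [10]. We give a direct proof for our setting.

Let $1/\ell_0$ be a large integer, and put $\ell_{j+1}=\ell_j^{2q+4}$. At level $j$, divide $[0,1]$ into intervals $I$ of length $\ell_j$. Let $\omega_I$ be the function $(\max\{0,t(1-t)\})^{q+1}$ adapted to $I$. With independent $\xi_I$, uniform on $[0,1]$, put

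$$f=\zeta+\sum_j\ \sum_{I\text{ of level }j}\xi_I\,\ell_j^{s+1}\omega_I.$$

Then $\|f\|_s\le C$, $f$ is nondecreasing, $f([0,1])=[0,1]$, and $\frac12\le f'\le2$ on $[0,1]$.

Take $y$ uniform on $[0,1]$, and let $I_j$ be the interval of level $j$ containing the solution. It is determined by $y$ and the coefficients of lower levels. Except with probability $C\ell_j$, the solution is at least $\ell_j^2$ from the endpoints of $I_j$. In that case, every point of residual less than $\ell_j^2/2$ lies in $I_j$, and $I_{j+1}$ is at least $\ell_j^2/2$ from those endpoints.

Condition on $y$ and on all coefficients except those of $I_j$ and its subintervals. This determines the first evaluation point $x$ in $I_j$, if there is one. If $x$ is at least $\ell_j^2/2$ from the endpoints, then $\omega_{I_j}(x)\ge(\ell_j/4)^{q+1}$. The event $x\in I_{j+1}$ implies $|f(x)-y|\le2\ell_{j+1}$, while the levels above $j$ contribute at most $\ell_{j+1}$ to $f(x)$. This confines $\xi_{I_j}$ to an interval of length

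$$C\ell_{j+1}\ell_j^{-s-q-2}\le C\ell_j.$$

Choose $\ell_0$ so that the sum of all these probabilities is at most $\frac12$. With probability at least $\frac12$, the method then enters at most one new interval $I_j$ per evaluation, and $N(f,y,\varepsilon)>j$ whenever $\varepsilon<\ell_j^2/2$. This gives a lower bound of order $\log\log(1/\varepsilon)$, and completes the proof of Theorem 3.5.

For maps with a Lipschitz derivative, the exponents are as follows.

**Comparison Table for $s=2$ and $k\ge2$**

| $d$ | $0,1,2$ | $3$ | $4$ | any $d\ge3$ |
|---|---|---|---|---|
| fixed $F$, almost every $y$ | $0$ | $1/2$ | $1$ | $(d-2)/2$ |
| uniform in $F$, small fixed $\delta$ | $0$ | $2/3$ | $5/4$ | $(d+1)(d-2)/(2d)$ |

**Remark 4.4.** (a) At each point, at most one $\Phi_Q$ has a nonzero derivative. Thus the map of Example 4.1 has rank at most one everywhere, like Kaufman's, and has no regular points. The restriction $d\le2(s-1)$ in Theorem 2.5 therefore cannot be relaxed.

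(b) Below the threshold, $\gamma>\alpha$. The difference comes from the regular solutions hidden in (16). For a fixed map, the cost of finding them is paid once. In a uniform bound, the map may depend on $\varepsilon$.

(c) We count only evaluations, in exact arithmetic. The constants depend on the dimensions, and we do not claim that this dependence is polynomial. The bound on the length of the search in Theorem 3.5(a) comes from compactness and is not explicit.

## CONCLUSION

For at least two equations, with $d$ more unknowns than equations and smoothness $s>1$, superlinear convergence for all maps of the class and almost all solvable right-hand sides is possible exactly when $d\le2(s-1)$. In that range, Steffensen's method with search achieves it from function values alone. Outside that range, the optimal exponents of the cost are given by (3), and neither derivatives nor randomization improve them. For a Lipschitz derivative, the transition lies between two and three extra unknowns.

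## REFERENCES

[1] Argyros, I.K. and Hilout, S., *On the semilocal convergence of Steffensen's method*, Mathematica, **53 (76)** (2011), 97–106.

[2] Bates, S.M., *On the image size of singular maps. II*, Duke Math. J., **68** (1992), 463–476.

[3] Bates, S.M., *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc., **117** (1993), 279–283.

[4] Ben-Israel, A., *A Newton–Raphson method for the solution of systems of equations*, J. Math. Anal. Appl., **15** (1966), 243–252.

[5] Burguet, D., *A proof of Yomdin–Gromov's algebraic lemma*, Israel J. Math., **168** (2008), 291–316.

[6] Chow, S.-N., Mallet-Paret, J. and Yorke, J.A., *Finding zeroes of maps: homotopy methods that are constructive with probability one*, Math. Comp., **32** (1978), 887–899.

[7] Gromov, M., *Entropy, homology and semialgebraic geometry*, Astérisque, **145–146** (1987), 225–240.

[8] Kaufman, R., *A singular map of a cube onto a square*, J. Differential Geom., **14** (1979), 593–594.

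[9] Moreira, C.G., *Hausdorff measures and the Morse–Sard theorem*, Publ. Mat., **45** (2001), 149–162.

[10] Novak, E., Ritter, K. and Woźniakowski, H., *Average-case optimality of a hybrid secant-bisection method*, Math. Comp., **64** (1995), 1517–1539.

[11] Sikorski, K., *Optimal solution of nonlinear equations satisfying a Lipschitz condition*, Numer. Math., **43** (1984), 225–240.

[12] Smale, S., *An infinite dimensional version of Sard's theorem*, Amer. J. Math., **87** (1965), 861–866.

[13] Walker, H.F. and Watson, L.T., *Least-change secant update methods for underdetermined systems*, SIAM J. Numer. Anal., **27** (1990), 1227–1262.

[14] Whitney, H., *A function not constant on a connected set of critical points*, Duke Math. J., **1** (1935), 514–517.

[15] Yomdin, Y., *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., **264** (1983), 495–515.

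[16] Yomdin, Y., *Volume growth and entropy*, Israel J. Math., **57** (1987), 285–300.

[17] Yomdin, Y. and Comte, G., *Tame geometry with application in smooth analysis*, Lecture Notes in Math., **1834**, Springer, Berlin, 2004.

[18] Zeng, Z., *A Newton's iteration converges quadratically to nonisolated solutions too*, arXiv:2101.09180, 2021.
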